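# ASYMPTOTIC EQUIVALENCE FOR SPECTRAL OBSERVATIONS OF A STOCHASTIC HEAT EQUATION WITH A TIME- AND SPACE-DEPENDENT COEFFICIENT

Claude

*Autonomous unpublished manuscript*

> The first $N$ Fourier modes of the solution of $du=\theta(t,x)\Delta u\,dt+dW$, $u(0)=0$, on the $d$-dimensional torus are observed continuously on a fixed time interval. The unknown coefficient lies between two positive constants and belongs to a Hölder ball of smoothness $\alpha$ in time and $\beta$ in space. The equation is not diagonalizable, and the observed modes do not satisfy a closed system. We prove that, as $N\to\infty$, these data are equivalent in Le Cam's sense to the observation of $\sqrt\theta$ in space-time white noise of the matching level if and only if $1/\alpha+d/\beta<2$ and $d/\alpha+(d^2+2d+4)/\beta<4$. Under the weaker conditions $\beta>(d+2)/2$ and $1/\alpha+d/\beta<\min(2,4/d)$, the data are equivalent to an explicit Gaussian deconvolution model.

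**1. Introduction.** Stochastic parabolic equations serve as models for heat or a tracer carried by a turbulent medium. The diffusivity of such a medium changes with time and from place to place, and it has to be inferred from data. In the spectral approach of Huebner and Rozovskii (1995), the data are the first $N$ Fourier modes of one solution on a fixed time interval, and $N\to\infty$. Cialenco (2018) surveys the subject.

Huebner and Lototsky (2000a) brought nonparametric estimation into this setting. For a coefficient $\theta(t)$ of smoothness $\alpha$ they constructed a kernel estimator. For the heat equation its mean-square error is $O(n^{-2\alpha/(4\alpha+1)})$, where $n\asymp N^{(d+2)/d}$. A sieve estimator is studied in Huebner and Lototsky (2000b). Both papers assume that the equation is diagonalizable, so that the modes are independent. They leave two questions. What is the best that can be done with $N$ modes? And what happens when the coefficient also depends on $x$?

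Dependence on $x$ couples every observed mode to unobserved ones. The observations are then not Markov, and their likelihood involves an infinite-dimensional filter. Lototsky and Rozovskii (1999) treated noncommuting operators with one unknown number. Guo, Cialenco and Zhong (2026) estimate $\theta(x)$ from Fourier modes in a semilinear equation on an interval, and they leave the control of the resulting closure error open. For other observation schemes, estimators and lower bounds for a spatially varying diffusivity were obtained by Altmeyer and Reiß (2021) and Pasemann and Reiß (2024, 2025).

The most complete answer to the first question is an asymptotic equivalence with a Gaussian model, because it covers all decision problems with bounded loss at once. Such results are known for regression [Brown and Low (1996)], densities [Nussbaum (1996)], ergodic diffusions [Dalalyan and Reiß (2007)] and stationary Gaussian sequences [Golubev, Nussbaum and Zhou (2010)]. The closest general theorem is that of Butucea, Meister and Rohde (2024). It applies to an $n$-dimensional Gaussian vector whose covariance is well approximated in a space of dimension $K$, with $K^{10}\log n=o(n)$.

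In this paper we answer both questions for the equation $du=\theta(t,x)\Delta u\,dt+dW$ on the torus, with zero initial condition and $\theta$ in a Hölder ball of smoothness $\alpha$ in $t$ and $\beta$ in $x$. The first $N$ modes are asymptotically equivalent to
$$Y(t,x)=2\sqrt{n\,\theta(t,x)}+\dot W(t,x)$$
exactly when
$$\frac1\alpha+\frac d\beta<2\qquad\text{and}\qquad\frac d\alpha+\frac{d^2+2d+4}{\beta}<4 .$$
The first inequality is the classical requirement that the effective smoothness exceed $1/2$. The second, which is the stronger one for $d\ge2$, comes from the spectral cutoff. A spatial frequency $\xi$ of $\theta$ is seen through the correlation of the modes $k$ and $k+\xi$, and both must be observed. The data therefore contain a blurred image of $\sqrt\theta$. We identify the blur and prove equivalence with the blurred model on a larger range of $(\alpha,\beta)$.

The proof uses several known ideas. The unobserved modes are controlled by conjugation with weights, as in Combes and Thomas (1973), and the coefficient is frozen by Levi's parametrix method. The Gaussian approximation uses the heat-flow map of Otto and Villani (2000) and Kim and Milman (2012), with the Stein kernel formula for the score from Ledoux, Nourdin and Peccati (2015). We apply the map to likelihood ratios and run it at a different speed on each scale. The scale-by-scale treatment is suggested by Brown, Carter, Low and Zhang (2004). The passage from local to global is Nussbaum's two-sample argument, adapted to dependent samples. The negative results add up small differences over many cells, as in Brown and Zhang (1998).

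Section 2 describes the model, and Section 3 states the results. Sections 4 and 5 contain the proofs, and Section 6 gives an example. A lemma on exponential families is proved in the Appendix.

**2. The model.** Let $G=\mathbb R^d/\mathbb Z^d$, $\Lambda=-\Delta$, $e_k(x)=e^{2\pi ik\cdot x}$ and $\lambda_k=4\pi^2|k|^2$ for $k\in\mathbb Z^d$. The real space $H=L_2((0,T)\times G)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Spatial Fourier coefficients are written $\hat f(t,k)$. A function of $(t,x)$ acts on $H$ by multiplication, and a function of $k$ acts as a Fourier multiplier. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The notation $x\asymp y$ means that $x/y$ stays between two positive constants.

We consider
$$du(t,x)=\theta(t,x)\Delta u(t,x)\,dt+dW(t,x),\qquad u(0,x)=0,\tag{2.1}$$
where $W$ is a cylindrical Brownian motion, so that $\dot W$ is white noise on $H$. The coefficient takes values in $[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. A linear change of time multiplies $\theta$ by a constant and preserves the form of all the models below. We therefore assume $\theta_+\le1/2$.

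Let $L_\theta=\partial_t+\theta\Lambda$ act on functions $v$ with $\partial_tv,\Lambda v\in H$ and $v(0)=0$.

**PROPOSITION 2.1.** *Let $\theta,\vartheta$ be measurable with values in $[c_0,1]$, $c_0>0$. Then $L_\theta$ is invertible. The operators $R_\theta=\Lambda L_\theta^{-1}$ and $U_\theta=L_1L_\theta^{-1}$ are causal, have norm at most $1/c_0$, and satisfy*
$$U_\theta=(I-(1-\theta)R_1)^{-1},\qquad R_\theta=R_1U_\theta,$$
$$L_\vartheta L_\theta^{-1}=I-(\theta-\vartheta)R_\theta,\qquad R_\theta=R_\vartheta-R_\vartheta(\theta-\vartheta)R_\theta.\tag{2.2}$$

PROOF. For a constant $c$, the operator $R_c$ acts on mode $k$ by convolution with $\lambda_ke^{-c\lambda_kt}$. Hence $\|R_1\|\le1$, and $L_\theta L_1^{-1}=I-(1-\theta)R_1$ is inverted by a Neumann series. The identities follow from $L_\theta-L_\vartheta=(\theta-\vartheta)\Lambda$. □

The solution of (2.1) is $u=L_\theta^{-1}\dot W$. That is, $\hat u(t,k)$ is the Wiener integral associated with the bounded functional $f\mapsto\widehat{L_\theta^{-1}f}(t,k)$. These processes are adapted and have continuous versions. For smooth $\theta$ they give the usual weak solution.

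Let $P_M$ be the projection on the modes $|k|\le M$, whose number is $N\asymp M^d$. Define
$$J_M(\xi)=\frac12\sum_{|k|\le M,\ |k+\xi|\le M}\lambda_k,\qquad n=J_M(0)\asymp M^{d+2}.$$
A unit shift of the ball changes $O(M^{d-1})$ of its lattice points, so
$$0\le J_M\le n,\qquad|J_M(\xi)-J_M(\xi')|\le Cn|\xi-\xi'|/M.\tag{2.3}$$
We compare three experiments:

- $\mathcal E_M$, in which $P_Mu(t)$, $0\le t\le T$, is observed;
- $\mathcal W_M$, in which $\sqrt n\,(2\sqrt\theta)+\dot W$ is observed;
- $\mathcal G_M$, in which $J_M^{1/2}(2\sqrt\theta)+\dot W$ is observed.

For experiments $\mathcal E=(\mathbb P_\theta)$ and $\mathcal F=(\mathbb Q_\theta)$, the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\theta\|\mathsf K\mathbb P_\theta-\mathbb Q_\theta\|_{TV}$, where $\mathsf K$ ranges over Markov kernels. Two sequences are *asymptotically equivalent*, written $\mathcal E_M\approx\mathcal F_M$, if both deficiencies tend to zero [see Le Cam and Yang (2000)].

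**3. Main results.** Write a positive number $\gamma$ as $l+\gamma'$, with $l$ an integer and $0<\gamma'\le1$. Let $[f]_\gamma$ be the largest of the uniform norms of the derivatives of $f$ of orders $1,\dots,l$ and the $\gamma'$-Hölder constants of its derivatives of order $l$.

**DEFINITION 3.1.** For $0<\alpha\le\infty$, $0<\beta<\infty$ and $L_0>0$, the class $\Theta$ consists of all $\theta:[0,T]\times G\to[\theta_-,\theta_+]$ with $[\theta(\cdot,x)]_\alpha\le L_0$ for all $x$ and $[\theta(t,\cdot)]_\beta\le L_0$ for all $t$. For $\alpha=\infty$, the first condition means that $\theta$ does not depend on $t$. We put $\sigma=1/\alpha+d/\beta$.

All experiments are indexed by $\Theta$, and $M\to\infty$.

**THEOREM 3.1.** *For every $d\ge1$, we have $\mathcal E_M\approx\mathcal W_M$ if and only if both of the following hold:*

(A1) $\ \sigma<2$;

(A2) $\ d/\alpha+(d^2+2d+4)/\beta<4$.

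**THEOREM 3.2.** *Assume*

(B) $\ \beta>(d+2)/2$ *and* $\sigma<\min(2,4/d)$.

*Then $\mathcal E_M\approx\mathcal G_M$.*

**COROLLARY 3.3.** *Under* (B), *$\delta(\mathcal W_M,\mathcal E_M)\to0$, and $\delta(\mathcal E_{KM},\mathcal W_M)\to0$ for every $K>1$. If $\beta\le(d+2)/2$, then $\liminf\delta(\mathcal E_{KM},\mathcal W_M)>0$ for every $K\geq1$.*

**REMARK 3.4.** (i) Under (B), for any uniformly bounded sequence of losses, the minimax risk in $\mathcal E_M$ lies, up to $o(1)$, between those in $\mathcal W_M$ and $\mathcal W_{M/K}$. Here $K$ can be arbitrarily close to 1. In particular, the minimax rate for the $L_2$ error, in probability, is the white noise rate $n^{-1/(2+\sigma)}$. Lemma 4.2 gives an estimator that attains this rate in the uniform norm, up to a logarithmic factor.

(ii) For coefficients that do not depend on time, Theorem 3.1 gives the threshold $\beta>(d^2+2d+4)/4$.

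(iii) We do not claim that (B) is necessary in Theorem 3.2. The proofs use the Fourier basis of the torus, and domains with boundary are not covered.

**4. Proof of Theorem 3.2.** Constants $C$ depend only on $d$, $T$, the class $\Theta$ and the number $\varepsilon$ fixed below, and $M$ is large. We write $x\lesssim y$ if $x\le C(\log M)^Cy$. Put
$$a=n^{-1/(2+\sigma)},\qquad D=a^{-\sigma}=na^2,\qquad\Xi=a^{-1/\beta}.$$
These are the estimation rate, the effective number of parameters and the effective spatial frequency. Condition (B) says that $D/\sqrt n$, $\sqrt D/M$ and $n^{1/(2\beta)}/M$ are bounded by negative powers of $M$. We can thus fix $\varepsilon>0$ so small that $\beta>(d+2)/2+\varepsilon$ and that, with $\bar a=M^\varepsilon a$,
$$\eta=\sqrt n\,\bar a\,(\bar a+M^{-1})+M^{-\varepsilon}$$
is bounded by a negative power of $M$.

Under (B) we have $\alpha>1/2$. Also, $C^\beta(G)$ is embedded in the Sobolev spaces of order less than $\beta$, so
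$$\sum_\xi|\xi|\,|\hat f(\xi)|+\Big(\sum_\xi|\xi|^{d+2}|\hat f(\xi)|^2\Big)^{1/2}\le C\|f\|_{C^\beta(G)}.\tag{4.1}$$

*4.1. Preliminaries.* We use three standard facts. Here $\zeta$ is white noise, $p\ge2$, and $\|\cdot\|_p$ is the norm in $L_p(\mathbb P)$.

(F1) For a Hilbert–Schmidt operator $X$, the centered quadratic form ${:}\langle\zeta,X\zeta\rangle{:}$ has $L_p$ norm at most $C(\sqrt p\|X\|_{HS}+p\|X\|)$. The variable $\|X\zeta\|$ has $L_p$ norm at most $\|X\|_{HS}+C\sqrt p\|X\|$.

(F2) Two Gaussian laws with means $m_1,m_2$ and covariances $\Gamma_1,\Gamma_2$ between $I/2$ and $2I$ differ in total variation by at most $C(\|m_1-m_2\|+\|\Gamma_1-\Gamma_2\|_{HS})$.

(F3) The maximum of $m$ variables has $L_p$ norm at most $m^{1/p}$ times the largest of their $L_p$ norms. The norm of a linear map on $\mathbb R^m$ is at most twice its maximum over a fixed set of at most $5^m$ unit vectors.

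Put $a_j=2^{-j}a$ and $D_j=a_j^{-\sigma}$. Let $V_j$ be the tensor product of two spaces. The first consists of the piecewise polynomials of degree at most $\lceil\alpha\rceil$ on $2^l$ equal subintervals of $[0,T]$, where $l$ is the least integer with $2^l\ge a_j^{-1/\alpha}$; for $\alpha=\infty$ it consists of the constants. The second consists of the trigonometric polynomials of degree at most $a_j^{-1/\beta}$ in each variable. The spaces $V_j$ increase, and $\dim V_j\le CD_j$. Let $Q_j$ be the orthogonal projection on $V_j$, with $Q_{-1}=0$. Let $j_*$ be the first index with $a_j\le n^{-1/2}M^{-\varepsilon}$, and put $V=V_{j_*}$.

The projections in time are uniformly bounded in the uniform norm, and those in space have logarithmic Lebesgue constants. Hence $\|Q_jf\|_\infty\lesssim\|f\|_\infty$ for $j\le j_*$. If $f$ satisfies Hölder bounds as in Definition 3.1, as $\theta$ and $\sqrt\theta$ do, then Taylor's and Jackson's theorems give
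$$\|f-Q_jf\|\le Ca_j\quad(j\ge0),\qquad\|f-Q_jf\|_\infty\lesssim a_j\quad(j\le j_*).\tag{4.2}$$
All spatial frequencies in $V$ are $o(M)$. By (2.3), $J_M/n\to1$ and $J_{M/2}/n\to2^{-d-2}$ uniformly on these frequencies.

Each level $(Q_j-Q_{j-1})H$ has an orthonormal basis that is bounded by a constant and consists of eigenfunctions of $J_M$ and $J_{M/2}$. To construct it, multiply real trigonometric functions of $x$ by the following functions of $t$: the Legendre polynomials, and the functions $\chi(t)\phi(2^lt\bmod T)$, $l\geq0$. Here $\chi$ is one of the first $2^l$ Walsh functions. The function $\phi$ runs over a fixed orthonormal basis of the piecewise polynomials on the two halves of $[0,T]$ that are orthogonal to the polynomials. We denote the resulting basis of $V$ by $(\psi_i)$.

Finally we need a finite set of centers. By (4.2) and a volume argument in $V_0$, there is a subset of $\Theta$ with log-cardinality $\lesssim D$ that approximates every element of $\Theta$ uniformly with error $\lesssim a$. Apply to its elements a multiplier $\chi_0(k/M)$, where $\chi_0$ is smooth, even, supported in the unit ball and equal to 1 near 0. This moves them by $O(M^{-\beta})=o(a)$ and multiplies their Hölder bounds by at most a constant. Call the resulting set $\Theta_M$. Its elements take values in $[\theta_-/2,1]$ and contain only frequencies $|\xi|\le M$. Put
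$$p=D+\log\#\Theta_M\lesssim D.$$

*4.2. The information in the observed modes.* Fix $\vartheta\in\Theta_M$, or let $\vartheta$ be a constant in $[\theta_-,\theta_+]$. Write $b=1-\vartheta$, $U=U_\vartheta$, $R=R_\vartheta$, $P=P_M$ and $J=J_M$. Put
$$z=L_\vartheta u=(I-(\theta-\vartheta)R_\theta)\dot W.\tag{4.3}$$
Observing $Pu$ is the same as observing $L_1Pu=PUz$. This in turn is the same as observing $\Pi z$, where $\Pi$ is the orthogonal projection on $U^*PH$. Define
$$B_g=gR+R^*g,\qquad A_f=\Pi B_{\sqrt\vartheta f}\Pi .$$

**LEMMA 4.1.** *For bounded functions $f,g,h$ that are Lipschitz in $x$,*
$$\|B_g\|\le C\|g\|_\infty,\qquad\|\Pi B_g\Pi\|_{HS}\le C\sqrt n\|g\|,\qquad\|\Pi gR\|_{HS}\le C\sqrt n\Big(\|g\|+\frac{\|\nabla g\|}M\Big),\tag{4.4}$$
$$\Big|\tfrac12\operatorname{tr}(A_fA_h)-\langle Jf,h\rangle\Big|\le Cn\frac{\log M}M\|f\|_\infty\|h\|.\tag{4.5}$$
*The same bounds hold if $P,\Pi,J$ are defined with the cutoff $M/2$.*

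PROOF. The argument is the same for both cutoffs.

*Step 1: replacing $\Pi$ by $P$.* Call a weight $w(k)\ge1$ *slow* if $|w(k+\xi)/w(k)-1|\le\varepsilon_0|\xi|$ for all $k$ and all $|\xi|\le M$. For such a weight, (4.1) gives $\|wbw^{-1}-b\|\le C\varepsilon_0$. Fix $\varepsilon_0$ so small that $\|wbw^{-1}\|\le1-\theta_-/4$. Since $w$ commutes with $R_1$, the Neumann series shows that $wUw^{-1}$, $wU^*w^{-1}$ and $wU^{-1}w^{-1}$ have norm at most $C$.

For slow weights $w_1,w_2$ we have $Rw_2^{-1}=w_2^{-1}R_1(w_2Uw_2^{-1})$. The explicit kernel of $R_1$ then gives
$$\|w_1^{-1}gRw_2^{-1}\|_{HS}^2\le C\int_0^T\sum_{k,\xi}\frac{\lambda_k|\hat g(t,\xi)|^2}{w_1(k+\xi)^2\,w_2(k)^2}\,dt.\tag{4.6}$$

Put
$$w_0=e^{|k|/M},\qquad w_\pm=1+\frac{\varepsilon_0}6\,(|k|-M)_\pm,\qquad w=w_0w_+w_-,$$
where the subscripts $\pm$ on the bracket denote positive and negative parts. The weights $1$, $w_0$, $w_-$, $w_0w_+$, $w$ and their square roots are slow.

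The ranges of $\Pi$ and $I-\Pi$ are $U^*PH$ and $U^{-1}(I-P)H$. Therefore
$$\Pi=U^*P(U^*)^{-1}\Pi,\qquad I-\Pi=U^{-1}(I-P)U(I-\Pi).$$
Since $w_0w_+\le e$ on the observed modes and $w_-=1$ on the others, the operators $w_0w_+\Pi$ and $w_-(I-\Pi)$ have norm at most $C$. In particular $\|w_0^{1/2}\Pi\|\le C$, and (4.4) follows from (4.6).

The identity $\Pi-P=(I-P)\Pi-P(I-\Pi)$ now gives $\|w(\Pi-P)\|\le C$. Taking adjoints and applying the three lines theorem, we get
$$\|w^{1/2}(\Pi-P)w^{1/2}\|\le C.$$
Moreover, $\lambda_k/w_0(k)\le CM^2$ and $\sum_k(M^2+\lambda_k)/w(k)\le CM^{d+1}\log M$. So (4.6) yields
$$\|w^{-1/2}B_gw_0^{-1/2}\|_{HS}^2\le CM^{d+1}\log M\,\|g\|^2.$$
Write
$$\operatorname{tr}(\Pi B_g\Pi B_{g'})-\operatorname{tr}(PB_gPB_{g'})=\operatorname{tr}((\Pi-P)B_g\Pi B_{g'})+\operatorname{tr}(PB_g(\Pi-P)B_{g'}).$$
By the last two bounds, this difference is at most $CM^{d+1}\log M\,\|g\|\|g'\|$ in absolute value.

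The product of two causal Hilbert–Schmidt operators has trace zero. Hence
$$\tfrac12\operatorname{tr}(PB_gPB_{g'})=\langle PgRP,Pg'RP\rangle_{HS}.\tag{4.7}$$

*Step 2: freezing the coefficient.* The operator $R_1^{j+1}$ acts on mode $k$ by convolution with $r_j(\lambda_k,\cdot)$, where $r_j(\lambda,t)=\lambda(\lambda t)^je^{-\lambda t}/j!$. Put $\tilde R=\sum_{j\ge0}b^jR_1^{j+1}$, so that
$$(\tilde R\phi)(t,x)=\sum_ke_k(x)\int_0^t\lambda_ke^{-\vartheta(t,x)\lambda_k(t-s)}\hat\phi(s,k)\,ds .$$
Multiplying out gives $\tilde R(I-bR_1)=R_1+XR_1$, where $X=\sum_jb^j[b,R_1^{j+1}]$ and $[\cdot,\cdot]$ is the commutator. Thus $\tilde R-R=XR$.

We claim that $\|(X\phi)(t)\|_{L_2(G)}\le C\|\phi\|$ for every $t$. Indeed,
$$([b,R_1^{j+1}]\phi)(t)=\int_0^t[b(t),r_j(\Lambda,t-s)]\phi(s)\,ds+\int_0^tr_j(\Lambda,t-s)(b(t)-b(s))\phi(s)\,ds .$$
The substitution $y=\lambda t$ shows that
$$\Big\|\frac{\partial r_j(\lambda,\cdot)}{\partial\sqrt\lambda}\Big\|_{L_2(0,\infty)}\le4(j+1),\qquad\int_0^\infty t\,r_j(\lambda,t)^2dt\le j+1.\tag{4.8}$$
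Expand $b(t)$ in a Fourier series. By the first bound in (4.8), the first integral has norm at most $C(j+1)\sum_\xi|\xi||\hat b(t,\xi)|\,\|\phi\|$. By the second bound and $|b(t)-b(s)|\le C|t-s|^{1/2}$, the second integral has norm at most $C(j+1)\|\phi\|$. The claim follows from (4.1) and $\|b\|_\infty\le1-\theta_-/2$.

Consequently,
$$\|PgX\|_{HS}^2\le C\int_0^T\|Pg(t)\|^2_{HS(L_2(G))}\,dt=CN\|g\|^2.$$
Replacing $R$ by $\tilde R$ in (4.7) therefore costs at most $C\sqrt{nN}\|g\|\|g'\|\le CM^{d+1}\|g\|\|g'\|$.

*Step 3: the main term.* Take $g=\sqrt\vartheta f$ and $g'=\sqrt\vartheta h$, and put $\phi_y=\sqrt\vartheta e^{-y\vartheta}$. The formula for $\tilde R$ gives
$$\langle Pg\tilde RP,Pg'\tilde RP\rangle_{HS}=\int_0^T\sum_{|k|\le M}\lambda_k\int_0^{\lambda_kt}\sum_{\xi:\,|k+\xi|\le M}\widehat{\phi_yf}(t,\xi)\,\overline{\widehat{\phi_yh}(t,\xi)}\,dy\,dt .$$
Extending the inner integral to infinity costs at most
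$$C\|f\|_\infty\int_0^T\sum_{|k|\le M}\lambda_ke^{-\theta_-\lambda_kt}\|h(t)\|_{L_2(G)}\,dt\le CM^{d+1}\|f\|_\infty\|h\|.$$
The extended integral equals $2\int_0^\infty\langle J\phi_yf,\phi_yh\rangle\,dy$. By (2.3) and (4.1), $\|[J,\phi_y]\|\le Cn/M$ uniformly in $y$. Since $\|\phi_y\|_\infty\le e^{-\theta_-y/2}$ and $2\int_0^\infty\phi_y^2\,dy=1$, the extended integral is $\langle Jf,h\rangle+O(n/M)\|f\|\|h\|$. □

*4.3. A preliminary estimator.* Put $v=\Lambda P_{M/2}u$ and $v'=P_{M/4}v$. Consider the test functions
$$\phi(t,x)=|\mathsf I|^{-1}1_{\mathsf I}(t)\,\mathsf F(x-x_0).$$
Here $\mathsf I$ is one of $\lceil a^{-1/\alpha}\log M\rceil$ equal subintervals of $[0,T]$, $\mathsf F$ is the product Fejér kernel of degree $\lceil\Xi\log M\rceil=o(M)$, and $x_0$ runs over a grid of mesh $1/\lceil M\rceil$. These functions are probability densities with $\|\phi\|^2\le\|\phi\|_\infty\lesssim D$, and their number is polynomial in $M$. Define
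$$Z(\vartheta,\phi)=\int_0^T(\phi v',\,du+\vartheta v\,dt)_{L_2(G)},\qquad\hat\theta=\operatorname*{arg\,min}_{\vartheta\in\Theta_M}\max_\phi|Z(\vartheta,\phi)|.$$
The function $\phi v'$ contains only frequencies up to $M/3$, so $\hat\theta$ depends only on $P_{M/2}u$.

**LEMMA 4.2.** *Under* (B), *$\|\hat\theta-\theta\|_\infty\le a(\log M)^C$ with probability tending to one, uniformly over $\Theta$.*

PROOF. By (2.1),
$$Z(\vartheta,\phi)=\int_0^T(\phi v',dW)-\langle\phi v',P_{M/3}\theta(I-P_{M/2})R_\theta\dot W\rangle+Z_1(\vartheta,\phi),$$
where $Z_1(\vartheta,\phi)=\iint\phi\,(\vartheta-\theta)\,v'v$. The second term is the contribution of the unobserved modes. By (4.1),
$$\|P_{M/3}\theta(I-P_{M/2})R_\theta\|_{HS}^2\le CM^d\int_0^T\sum_{|\xi|>M/6}|\xi|^2|\hat\theta(t,\xi)|^2dt\le C,$$
where in this display $\hat\theta(t,\xi)$ is the Fourier coefficient of $\theta$. Also $\mathbb Ev'(t,x)^2\le Cn$, because $R_\theta=R_1U_\theta$. The first two terms of $Z$ are thus Gaussian polynomials of degree two with $L_2$ norms at most $C\sqrt n\|\phi\|$. They do not depend on $\vartheta$. By (F1) and (F3), their maximum over $\phi$ is $\lesssim\sqrt{nD}=na$ with probability tending to one.

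Put $\varrho=\|\vartheta-\theta\|_\infty$. The term $Z_1$ is a quadratic form in $\dot W$ with Hilbert–Schmidt norm $\lesssim\varrho\sqrt{nD}$ and operator norm $\lesssim\varrho D$. Hence
$$\|Z_1-\mathbb EZ_1\|_p\lesssim\varrho\,(D\sqrt n+D^2).$$
Since $D/\sqrt n$ is bounded by a negative power of $M$, (F3) shows that $Z_1=\mathbb EZ_1+o(n\varrho)$ for all $\vartheta$ and $\phi$ simultaneously, with probability tending to one.

To compute the mean, fix $(t,x)$ and put $c=\theta(t,x)$. By (2.2),
$$v(t,x)=\langle\mathsf k,\dot W\rangle-\langle(\theta-c)\mathsf k,R_\theta\dot W\rangle,\qquad\mathsf k(s,y)=1_{s<t}\sum_{|k|\le M/2}\lambda_ke^{-c\lambda_k(t-s)}e_k(x-y).$$
We have $|\theta(s,y)-c|\le C|t-s|^{1/2}+C\sum_l|e^{2\pi i(x_l-y_l)}-1|$. Multiplication by $e^{2\pi i(x_l-y_l)}-1$ takes differences of neighboring Fourier coefficients. Parseval's identity and (4.8) therefore give $\|(\theta-c)\mathsf k\|^2\le CM^{d+1}$; the main contribution comes from the $O(M^{d-1})$ modes at the cutoff. The same argument applies to $v'$, and so
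$$\mathbb E\,v'v(t,x)=\sum_{|k|\le M/4}\frac{\lambda_k(1-e^{-2c\lambda_kt})}{2c}+O(nM^{-1/2}).$$
This is at most $Cn$ in absolute value, and at least $n/C$ for $t\ge M^{-2}$. In particular, $|\mathbb EZ_1|\le Cn\varrho$.

Suppose that $\varrho\ge a$. Interpolation between the uniform and Hölder norms bounds the increments of $\vartheta-\theta$ by
$$C\varrho\big[(a^{-1/\alpha}|t-t'|)^{\min(\alpha,1)}+\Xi|x-x'|\big].$$
Choose $\phi$ located at a point where $|\vartheta-\theta|=\varrho$. Note that $M^2|\mathsf I|\to\infty$, because $a^{-1/\alpha}\le D$. All but $o(1)$ of the mass of $\phi$ therefore lies where $t\ge M^{-2}$ and where $\vartheta-\theta$ has a fixed sign and modulus at least $\varrho/2$. For this $\phi$, $|\mathbb EZ_1|\ge n\varrho/C$. Comparing $\hat\theta$ with the element of $\Theta_M$ nearest to $\theta$ proves the lemma. □

*4.4. Local Gaussian approximation.* For a multiplier $\bar J\ge0$, put $Y^{\bar J}=\bar J^{1/2}(2\sqrt\theta)+\dot W$, with noise independent of everything else. We treat two cases together:

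(i) $X=P_Mu$, $X'=P_{M/2}u$ and $\bar J=J_M-J_{M/2}$;

(ii) $X=P_{M/2}u$, $X'=0$ and $\bar J=J_{M/2}$.

In both cases $0\le\bar J\le n$, and $\bar J\asymp n$ on $V$.

**LEMMA 4.3.** *For every $\vartheta\in\Theta_M$ there are Markov kernels from $X$ to $Y^{\bar J}$ and back, measurable in $X'$ and not depending on $\theta$, with the following property. Let $e(\theta,\vartheta,X')$ be the larger of the two total variation errors with which they transform the conditional law of $X$ given $X'$ and the law of $Y^{\bar J}$ into each other. Then*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\max\{e(\theta,\vartheta,X'):\vartheta\in\Theta_M,\ \|\theta-\vartheta\|_\infty\le\bar a\}\lesssim\eta.$$

The maximum is inside the expectation, so $\vartheta$ may be chosen from $X'$.

PROOF. By (F3), it is enough to show that $\|e\|_p\lesssim\eta$ for each pair $\theta,\vartheta$. Let $\Pi\ge\Pi'$ be the projections of Section 4.2 that correspond to $X$ and $X'$, with $\Pi'=0$ in case (ii). Put $\Pi''=\Pi-\Pi'$, $z'=\Pi'z$ and $z''=\Pi''z$.

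*Step 1: an exponential family.* Put $g=\theta-\vartheta$, $f^*=2\sqrt\theta-2\sqrt\vartheta$ and $f=Q_{j_*}f^*$. Then $g=\sqrt\vartheta f^*+(f^*)^2/4$, and by (4.2),
$$\|g-\sqrt\vartheta f\|_\infty\lesssim\eta/\sqrt n.$$
By (4.3), $\Pi z$ has covariance $\Sigma=\Pi(I-gR_\theta)(I-gR_\theta)^*\Pi$. By (2.2) and (4.4), $\Sigma$ differs from $\Pi-\Pi B_g\Pi$ by an operator of norm at most $C\bar a^2$ and of Hilbert–Schmidt norm at most $C\bar a\|\Pi gR\|_{HS}\le C\eta$. Inverting on $\Pi H$ gives
$$\Sigma^{-1}=\Pi+\tilde A,\qquad\|\tilde A-A_f\|_{HS}\lesssim\eta,\qquad\|\tilde A-A_f\|\lesssim\eta/\sqrt n.\tag{4.9}$$
All Gaussian laws in this proof are equivalent to the law under $\vartheta$, by the Feldman–Hájek theorem. Null sets therefore cause no difficulty.

Under a precision operator $\Pi+A$, the conditional law of $z''$ given $z'$ has covariance $\Gamma=(\Pi''+\Pi''A\Pi'')^{-1}$ and mean $-\Gamma Az'$. Here $\Gamma$ is extended by zero outside $\Pi''H$. Denote this law by $\mathbb Q_f$ when $A=A_f$. By (4.9), (F1) and (F2), the total variation distance between $\mathbb Q_f$ and the true conditional law has $L_p$ norm $\lesssim\eta(1+\sqrt{p/n})\lesssim\eta$.

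Write $f_j=(Q_j-Q_{j-1})f$. By (4.2), $f$ lies in the compact set
$$F=\{f\in V:\|f_j\|_\infty\le2^{-j}\bar a(\log M)^C\text{ for all }j\}.$$
For fixed $z'$, the laws $\mathbb Q_f$, $f\in F$, form an exponential family. The density $d\mathbb Q_f/d\mathbb Q_0$ is proportional to $e^{S(f)}$, where
$$S(f)=-\tfrac12\,{:}\langle z'',A_fz''\rangle{:}-\langle z'',A_fz'\rangle .$$
Let $\bar J\psi_i=\bar J_i\psi_i$. The vector $\mathbf S=(\bar J_i^{-1/2}S(\psi_i))_i$ is sufficient, and its natural parameter is $\bar J^{1/2}f$. This parameter is interior to the natural parameter space, because $\|A_f\|\lesssim\bar a$.

*Step 2: the Stein kernel.* Apply Lemma A.1 with the matrix $\Omega$ that equals $D_j$ on level $j$. Put
$$f^r=\sum_je^{-rD_j}f_j\in F,\qquad h^r=\sum_jD_je^{-rD_j}f_j .$$
Under $\mathbb Q_{f^r}$ we can write $z'+z''=m+\Gamma^{1/2}\zeta$, where $\Gamma$ corresponds to $A_{f^r}$, $m=z'-\Gamma A_{f^r}z'$, and $\zeta$ is white noise on $\Pi''H$. Define
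$$\tau(h,h')=\big\langle A_h(m+\tfrac12\Gamma^{1/2}\zeta),\ \Gamma A_{h'}(m+\Gamma^{1/2}\zeta)\big\rangle .$$
As a function of $\zeta$, the centered variable $S(h)$ is the Gaussian divergence of $-\Gamma^{1/2}A_h(m+\frac12\Gamma^{1/2}\zeta)$. The gradient of $S(h')$ is $-\Gamma^{1/2}A_{h'}(m+\Gamma^{1/2}\zeta)$. Integration by parts gives
$$\operatorname{Cov}_\zeta(S(h),\varphi(\mathbf S))=\sum_i\bar J_i^{-1/2}\,\mathbb E_\zeta\,\tau(h,\psi_i)\,\partial_i\varphi(\mathbf S).$$
Lemma A.1 and sufficiency now provide kernels between $\mathbb Q_f$ and $\mathcal N(\bar J^{1/2}f,I)$ whose errors are at most
$$\eta+\int_0^\infty r^{-1/2}\,\mathbb E_\zeta|\Omega^{-1/2}\mathbf d(h^r)|\,dr,\qquad\mathbf d_i(h)=\frac{\tau(h,\psi_i)-\langle\bar Jh,\psi_i\rangle}{\bar J_i^{1/2}}.\tag{4.10}$$

*Step 3: the bound on (4.10).* Let $z'$ have its true law. We can extend $\zeta$ to white noise on $\Pi H$ so that $z'=(\Pi'\Sigma\Pi')^{1/2}\zeta$. Then $\tau(h,h')=\langle A_hT_1\zeta,\Gamma A_{h'}T_2\zeta\rangle$, where
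$$\|T_1-\Pi'-\tfrac12\Pi''\|+\|T_2-\Pi\|+\|\Gamma-\Pi''\|\lesssim\bar a .$$
Up to an error $\lesssim\bar an\|h\|\|h'\|$, the mean of $\tau(h,h')$ therefore equals
$$\operatorname{tr}\big((\Pi'+\tfrac12\Pi'')A_h\Pi''A_{h'}\big)=\tfrac12\operatorname{tr}(A_hA_{h'})-\tfrac12\operatorname{tr}(\Pi'A_h\Pi'A_{h'}).$$
Lemma 4.1 applies to both traces and gives
$$|\mathbb E\tau(h,h')-\langle\bar Jh,h'\rangle|\lesssim n(\bar a+M^{-1})\|h\|_\infty\|h'\|.$$
Since $\Omega\ge D$,
$$|\Omega^{-1/2}\mathbb E\mathbf d(h)|\lesssim\sqrt{n/D}\,(\bar a+M^{-1})\|h\|_\infty.\tag{4.11}$$

To bound the fluctuation, split the basis of level $j$ into at most $CD_j/D$ groups of at most $D$ functions. A unit vector $h'$ in the span of one group satisfies $\|h'\|_\infty\le C\sqrt D$. By (4.4), the quadratic form $\tau(h,h')$ has Hilbert–Schmidt norm at most $C\sqrt n\|h\|_\infty$ and operator norm at most $C\sqrt D\|h\|_\infty$. By (F1), (F3) and $D^2\le n$, the part of $\mathbf d-\mathbb E\mathbf d$ in one group has length $\lesssim\sqrt D\|h\|_\infty$ in $L_p$. Summing the squares over the groups and the $O(\log M)$ levels, we obtain
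$$\big\|\,|\Omega^{-1/2}(\mathbf d(h)-\mathbb E\mathbf d(h))|\,\big\|_p\lesssim\|h\|_\infty.\tag{4.12}$$

Because $\sigma<2$,
$$\int_0^\infty r^{-1/2}\|h^r\|_\infty\,dr\le\sum_j\sqrt{\pi D_j}\,\|f_j\|_\infty\lesssim\bar a\sqrt D\sum_j2^{j(\sigma/2-1)}\lesssim\bar a\sqrt D.$$
By (4.11), (4.12) and the inequalities of Minkowski and Jensen, the $L_p$ norm of (4.10) is
$$\lesssim\eta+\bar a\sqrt D+\sqrt n\,\bar a(\bar a+M^{-1})\lesssim\eta.$$

It remains to pass between $\mathcal N(\bar J^{1/2}f,I)$ and $Y^{\bar J}$. In one direction, subtract $\bar J^{1/2}(2\sqrt\vartheta)$ and project on $V$. In the other, add this function and independent white noise on $V^\perp$. The error is at most $\sqrt n\|f^*-f\|\lesssim\eta$. □

*4.5. End of the proof.* Apply Lemma 4.3 in case (i) with $\vartheta=\hat\theta$. By Lemma 4.2, $\mathcal E_M$ is asymptotically equivalent to the observation of the independent pair $(P_{M/2}u,\ Y^{J_M-J_{M/2}})$.

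With $\bar J=J_M-J_{M/2}$, the function $\bar J^{-1/2}Q_0Y^{\bar J}$ equals $Q_0(2\sqrt\theta)$ plus a centered Gaussian element of $V_0$. The pointwise variance of that element is at most $CD/n=Ca^2$. The uniform norm on $V_0$ is comparable to the maximum over a grid of polynomial size. So this function is within $\lesssim a$ of $2\sqrt\theta$ with probability tending to one. Choose $\vartheta\in\Theta_M$ for which $2\sqrt\vartheta$ is nearest to it, and apply Lemma 4.3 in case (ii). This replaces $P_{M/2}u$ by $Y^{J_{M/2}}$.

Finally, the sum $J_{M/2}^{1/2}Y^{J_{M/2}}+\bar J^{1/2}Y^{\bar J}$ is sufficient for the resulting pair. It has the same law as the sufficient statistic $J_M^{1/2}Y^{J_M}$ of $\mathcal G_M$. Theorem 3.2 is proved. □

**5. Proof of Theorem 3.1 and Corollary 3.3.** The left side of (A2) equals $\sigma'=d\sigma+2(d+2)/\beta$, and
$$D\,\Xi^2/M^2\asymp M^{(\sigma'-4)/(2+\sigma)}.\tag{5.1}$$

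*5.1. Sufficiency.* Conditions (A1) and (A2) imply (B), so it is enough to compare $\mathcal G_M$ with $\mathcal W_M$. Apply $(n/J_M)^{1/2}$ to the component in $V_0$ of the observation in $\mathcal G_M$. This transformation is a bijection. By (2.3), the covariance of the result differs from $I$ by at most $C\sqrt D\,\Xi/M$ in Hilbert–Schmidt norm. By (2.3), (4.2) and $\beta>1$, its mean differs from the mean in $\mathcal W_M$ by
$$\|(\sqrt n-J_M^{1/2})(I-Q_0)2\sqrt\theta\|\le\frac{C\sqrt n}M\sum_{j\ge1}a_j^{1-1/\beta}\le\frac{C\sqrt D\,\Xi}M .$$
Now (5.1) and (F2) give $\mathcal G_M\approx\mathcal W_M$.

*5.2. Necessity.* Suppose that (A1) or (A2) fails. Multiply $\alpha$ and $\beta$ by $\max(\sigma/2,\sigma'/4)\ge1$. The new exponents satisfy $\sigma\le2$ and $\sigma'\le4$, with at least one equality. From now on $\alpha,\beta,a,D,\Xi$ refer to the new exponents.

Let $K\ge1$ be a constant. Divide $[0,T]\times G$ into $D'\asymp D/K^d$ equal boxes, with sides of order $a^{1/\alpha}$ in time and $K/\Xi$ in space. Fix a function in $C_0^\infty(0,1)$ whose integral is zero and whose cube has positive integral. Let $\phi_i$ be the product of $d+1$ copies of it, rescaled to box $i$ and normalized so that $\|\phi_i\|=1$. The time factor is omitted if $\alpha=\infty$. Put $c=(\theta_-+\theta_+)/2$ and
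$$2\sqrt{\theta_\omega}=2\sqrt c+f_\omega,\qquad f_\omega=\frac s{\sqrt n}\sum_i\omega_i\phi_i,\qquad\omega\in\{-1,1\}^{D'}.$$
Then $\|f_\omega\|_\infty\le Csa$, and the Hölder bounds of $f_\omega$ are at most $Cs$. Here and below $C$ does not depend on $K$. For a small fixed $s>0$, all the $\theta_\omega$ belong to the original class $\Theta$.

Let $\omega$ be uniformly distributed. On this family, $\mathcal W_M$ reduces to the observations $Y_i=s\omega_i+\zeta_i$, with independent standard normal $\zeta_i$.

*Case 1: $\sigma<2$ and $\sigma'=4$.* Condition (B) holds for the new exponents, so we may replace $\mathcal E_M$ by $\mathcal G_M$. Take $K=1$. By (5.1), $\Xi/M\asymp D^{-1/2}$.

Every $f$ in the span of the $\phi_i$ is the $x_1$-derivative of a function of norm at most $C\|f\|/\Xi$. For a small $c_1>0$, at least half of $\|f\|^2$ therefore lies in the frequencies $|\xi|\ge c_1\Xi$. For such $\xi$, consider the lattice points with
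$$M-c_1\Xi/2<|k|\le M,\qquad k\cdot\xi\ge|k||\xi|/2.$$
There are at least $\Xi M^{d-1}/C$ of them, and each satisfies $|k+\xi|>M$. Hence, for some $c_2>0$,
$$\langle J_Mf,f\rangle\le n(1-c_2D^{-1/2})^2\|f\|^2.$$
On our family, $\mathcal G_M$ is thus a randomization of the observations $s'\omega_i+\zeta_i$, where $s'=s(1-c_2D^{-1/2})$.

Let $\Phi$ be the standard normal distribution function, and consider the task of guessing at least $D'\Phi(s)$ of the signs. In $\mathcal W_M$, the sign rule succeeds with probability tending to $1/2$. In the experiment with $s'$, the signs are independent given the data, so the sign rule is optimal. Its number of correct guesses is binomial with mean $D'\Phi(s')\le D'\Phi(s)-c_3\sqrt{D'}$, where $c_3>0$. The upper limit of its success probability is therefore below $1/2$. Hence $\liminf\delta(\mathcal E_M,\mathcal W_M)>0$.

*Case 2: $\sigma=2$.* Since $\sigma'\le4$, we have
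$$d=1,\qquad a=n^{-1/4}\asymp M^{-3/4},\qquad D=a^{-2},\qquad\Xi/M\le Ca.$$
We construct a rule in $\mathcal E_M$ that does better than any rule in $\mathcal W_M$ for the loss
$$\mathcal L(\hat\omega)=\sum_i(1+\omega_i/2)(\omega_i-\hat\omega_i)^2 .$$

In $\mathcal W_M$, the Bayes rule is $\omega_i^*=\rho(Y_i)$, where $\rho(y)=\tanh(sy+\operatorname{artanh}\frac12)$. Let $\mathsf r$ be its risk per coordinate. For any other rule,
$$\mathcal L(\hat\omega)-\mathcal L(\omega^*)\ge\tfrac12|\hat\omega-\omega^*|^2+2\sum_i(1+\omega_i/2)(\omega_i-\omega_i^*)(\omega_i^*-\hat\omega_i).$$
Given the data and $\hat\omega$, the last sum is centered with variance at most $C|\hat\omega-\omega^*|^2$. Thus
$$\mathcal L(\hat\omega)\ge\mathcal L(\omega^*)-O_{\mathbb P}(1).\tag{5.2}$$
Moreover, $(\mathcal L(\omega^*)-D'\mathsf r)/\sqrt{D'}$ converges to a centered normal law.

In $\mathcal E_M$, use the notation of Section 4.2 with $\vartheta=c$, so that $\Pi=P$. Put
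$$A_i=A_{\phi_i/\sqrt n},\qquad S_i=-\tfrac12\,{:}\langle z,A_iz\rangle{:},\qquad\tilde\omega_i=\rho(S_i),$$
where the centering is under $\theta=c$. We show that, for small $s$ and then large $K$, the variable
$$\mathcal Z=(\mathcal L(\tilde\omega)-D'\mathsf r)/\sqrt{D'}$$
is bounded in $L_2$ and satisfies $\limsup\mathbb E\mathcal Z<0$. This is enough. If $\delta(\mathcal W_M,\mathcal E_M)\to0$ along a subsequence, then by (5.2) every limit law of $\mathcal Z$ along it stochastically dominates a centered normal law. Such a limit has nonnegative mean, which contradicts uniform integrability.

*The cumulants of $S_i$.* By (4.4), for every vector $(t_i)$,
$$\Big\|\sum t_iA_i\Big\|_{HS}\le C|t|,\qquad\Big\|\sum t_iA_i\Big\|\le Ca\max_i|t_i|.\tag{5.3}$$
Put $\mathcal I_{ij}=\frac12\operatorname{tr}(A_iA_j)$. By (4.5) and (2.3), for every $\omega$ and large $M$,
$$|\mathcal I\omega-\omega|\le C\sqrt{D'}\Big(\frac\Xi{KM}+\frac{\log M}M\Big)\le\frac{C\sqrt{D'}\,a}K.\tag{5.4}$$
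The vector $(\mathcal I_{ii}-1)_i$ obeys the same bound, because $\mathcal I_{ii}-1=\mathbb E[\omega_i(\mathcal I\omega-\omega)_i]$.

The covariance of $Pz$ is $\Sigma=P(I+gR_c)^{-1}(I+R_c^*g)^{-1}P$, where $g=\sqrt cf_\omega+f_\omega^2/4$. Expand it in powers of $f_\omega$. The linear term is $-s\sum\omega_jA_j$. By (4.4), the term of degree $l$ has norm at most $(Ca)^l$ and Hilbert–Schmidt norm at most $\sqrt n(Ca)^l$. Given $\omega$, the first three cumulants of $S_i$ are therefore
$$\begin{aligned}m_i&=-\tfrac12\operatorname{tr}A_i(\Sigma-P)=s(\mathcal I\omega)_i+m_i'+m_i'',\\v_i&=\tfrac12\operatorname{tr}(A_i\Sigma)^2=\mathcal I_{ii}-s\sum_j\omega_j\operatorname{tr}(A_i^2A_j)+O(a^2),\\k_i&=-\operatorname{tr}(A_i\Sigma)^3=-\operatorname{tr}A_i^3+O(a^2).\end{aligned}$$
Here $m'$ comes from the term of degree two, so it is even in $\omega$. By (5.3) and duality, $|m'|\le C$ and $|m''|\le Ca$. The sum in $v_i$ and the cumulant $k_i$ are $O(a)$. In particular, the vectors $m-s\omega$, $(v_i-1)$ and $(k_i)$ have bounded length.

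We next show that, for some $c_4>0$ not depending on $K$,
$$\operatorname{tr}A_i^3=(3+o(1))(cn)^{-1/2}\iint\phi_i^3\ge c_4\,aK^{-1/2}.\tag{5.5}$$
Write $\phi_i=q_0(t)q(x)$ and $X=P\phi_iR_cP$. By causality, $\operatorname{tr}A_i^3=6(c/n)^{3/2}\langle X^2,X\rangle_{HS}$. Integrating the kernels gives
$$\langle X^2,X\rangle_{HS}=\sum_{|k|,|k'|,|l|\le M}\hat q(l-k')\,\hat q(k'-k)\,\overline{\hat q(l-k)}\;\mu(k,k'),$$
$$\mu(k,k')=\frac{\lambda_k\lambda_{k'}}{2c}\iint_{t'<t}q_0(t)^2q_0(t')\,e^{-c(\lambda_k+\lambda_{k'})(t-t')}(1-e^{-2c\lambda_kt'})\,dt'\,dt .$$
We always have $|\mu|\le CM^2\int q_0^3$. The time scale of $q_0$ is $a^{1/\alpha}\ge a^2$, which is much larger than $M^{-2}$. So if $|k|/M$ is bounded below and $k-k'=o(M)$, then $\mu=(1+o(1))\lambda_k(4c^2)^{-1}\int q_0^3$. The coefficients $\hat q$ decay rapidly on the scale $\Xi/K=o(M)$, and $\sum|\hat q(\xi)\hat q(\xi')\hat q(\xi+\xi')|\le C\int q^3$. Hence $\langle X^2,X\rangle_{HS}=(1+o(1))\,n(2c^2)^{-1}\iint\phi_i^3$, uniformly in $i$. Since $\iint\phi_i^3\asymp\sqrt{D'}$, this proves (5.5).

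*The mean of the loss.* For $\epsilon=\pm1$ and a standard normal $\zeta$, put
$$\Psi_\epsilon(y)=(1+\epsilon/2)(\epsilon-\rho(y))^2,\qquad\gamma_l(\epsilon)=\mathbb E\Psi_\epsilon^{(l)}(s\epsilon+\zeta).$$
Given $\omega$, the variable $S_i-m_i$ has the form $\sum_l\ell_l(\zeta_l^2-1)$, with $\max|\ell_l|\le Ca$ and $\sum\ell_l^2\le C$. Replace the summands one at a time by normal variables of the same variance, using Taylor's formula of order four. Then do the same in the resulting terms that contain $\Psi'''$. The total remainder is $O(\sum\ell_l^4+(\sum|\ell_l|^3)^2)=O(a^2)$. Expanding also in the mean and the variance, we get
$$\mathbb E[\mathcal L(\tilde\omega)\mid\omega]=\sum_i\Big[\gamma_0+(m_i-s\omega_i)\gamma_1+\frac{v_i-1}2\gamma_2+\frac{k_i}6\gamma_3\Big](\omega_i)+O(1).\tag{5.6}$$

Shifting the argument of the Bayes rule cannot lower its risk. Hence $\gamma_1(1)+\gamma_1(-1)=0$, so $\gamma_1$ is odd, and $m'$ contributes nothing when (5.6) is averaged over $\omega$. The terms with $j\ne i$ in $v_i$ also average to zero. By (5.4),
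$$\mathbb E\mathcal L(\tilde\omega)-D'\mathsf r=-\gamma(s)\sum_i\operatorname{tr}A_i^3+O(D'a/K)+O(1),$$
where $\gamma(s)=\frac s2\mathbb E[\omega_1\gamma_2(\omega_1)]+\frac16\mathbb E\gamma_3(\omega_1)$.

At the point where $\tanh=\frac12$, its first two derivatives are $\frac34$ and $-\frac34$. This gives
$$\mathbb E[\omega_1\gamma_2]=\tfrac{27}{16}s^2+O(s^3),\qquad\mathbb E\gamma_3=-\tfrac{27}8s^3+O(s^4),\qquad\gamma(s)=\tfrac9{32}s^3+O(s^4).$$
Fix a small $s$ with $\gamma(s)>0$, and then fix a large $K$. The gain, which is of order $D'aK^{-1/2}$ by (5.5), dominates the error $O(D'a/K)$. Since $a\sqrt{D'}$ is bounded below, $\limsup\mathbb E\mathcal Z<0$.

*The variance of the loss.* By (5.6), $\mathbb E[\mathcal L(\tilde\omega)\mid\omega]=\sum_i\gamma_0(\omega_i)+O(\sqrt{D'})$. The Gaussian Poincaré inequality, followed by (5.3), (F1) and (F3), gives
$$\operatorname{Var}(\mathcal L(\tilde\omega)\mid\omega)\le CD'\,\mathbb E\sup_{|t|=1}\Big\|\sum t_iA_iz\Big\|^2\le CD'(1+D'a^2)\le CD'.$$
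So $\mathcal Z$ is bounded in $L_2$, and $\liminf\delta(\mathcal W_M,\mathcal E_M)>0$. Theorem 3.1 is proved. □

*5.3. Proof of Corollary 3.3.* Since $J_M\le n$, the experiment $\mathcal G_M$ is a randomization of $\mathcal W_M$. For $K>1$ and large $M$, we have $J_{KM}\ge n$ on $V$. From $\mathcal G_{KM}$ we can therefore produce $\sqrt n\,Q_{j_*}(2\sqrt\theta)+\dot W$, whose law is within $o(1)$ of the law in $\mathcal W_M$ by (4.2). Theorem 3.2 now gives the first assertion.

Let $\beta\le(d+2)/2$, and put $g=sn^{-1/2}\cos(2\pi\lceil3KM\rceil x_1)$. For a small fixed $s$, both $c$ and $c+g$ belong to $\Theta$. Their laws in $\mathcal W_M$ stay a positive distance apart. On the other hand, $P_{KM}gR_cP_{KM}=0$. By (4.3), (2.2) and (4.4), the two covariances of $P_{KM}L_cu$ differ in Hilbert–Schmidt norm by at most $C\|g\|_\infty\|P_{KM}gR_c\|_{HS}$, which tends to zero. The two laws in $\mathcal E_{KM}$ therefore merge, and the second assertion follows. □

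**6. Example.** Let $d=1$ and let $M$ be an integer. Then $N=2M+1$ and $n=\frac23\pi^2M(M+1)(2M+1)$. The blur is
$$\frac{J_M(\xi)}n=\frac{1+(1-|\xi|/M)^3}2+O(M^{-1})\quad\text{for }|\xi|\le2M,$$
and it vanishes for $|\xi|>2M$. By Theorem 3.1, the white noise model is equivalent to the data exactly when $1/\alpha+1/\beta<2$ and $1/\alpha+7/\beta<4$.

For $\alpha=\beta=4$ both conditions hold, and the optimal squared $L_2$ error is of order $N^{-12/5}$ in probability. For comparison, the example in Huebner and Lototsky (2000a), which has Dirichlet boundary conditions, gives the mean-square bound $N^{-24/17}$ for a coefficient of the same smoothness that depends on time alone.

For a coefficient $\theta(x)$ that does not depend on time there are three regimes.

- If $\beta>7/4$, the $N$ modes are equivalent to the white noise model.
- If $3/2<\beta\le7/4$, they are equivalent to the blurred model but not to the white noise model. Any fixed percentage of additional modes is enough to reproduce the white noise observation.
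- If $\beta\le3/2$, no fixed multiple of the number of modes is enough.

For $d=2$ the corresponding thresholds are $3$ and $2$.

## APPENDIX

**Gaussian approximation of an exponential family.** Let $\nu$ be a probability measure on $\mathbb R^m$. Put $\kappa(f)=\log\int e^{f\cdot y}\nu(dy)$ and $\nu_f(dy)=e^{f\cdot y-\kappa(f)}\nu(dy)$. Let $\Omega$ be a positive diagonal matrix. Let $F$ be a compact subset of the interior of $\{\kappa<\infty\}$ such that $e^{-r\Omega}F\subset F$ for all $r>0$.

**LEMMA A.1.** *For $f\in F$ and $r>0$, put $h=\Omega e^{-r\Omega}f$. Suppose that there is a pair of integrable random vectors $(S,\tau)$, depending on $f$ and $r$, such that $S$ has law $\nu_{e^{-r\Omega}f}$ and*
$$\operatorname{Cov}(h\cdot S,\varphi(S))=\mathbb E\,\tau\cdot\nabla\varphi(S),\qquad\varphi\in C_0^\infty(\mathbb R^m).\tag{A.1}$$
*Then for every $\eta>0$ there are two Markov kernels, not depending on $f$, that transform $\nu_f$ into $\mathcal N(f,I)$ and back with total variation errors at most*
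$$\eta+\int_0^\infty r^{-1/2}\,\mathbb E|\Omega^{-1/2}(\tau-h)|\,dr.\tag{A.2}$$
*If $\nu$ depends measurably on a parameter, the kernels can be chosen measurable in it.*

PROOF. Put $A=e^{-r\Omega}$ and $B=(I-A^2)^{1/2}$. Let $S_r=AS+BZ$, where $S\sim\nu$ and $Z\sim\mathcal N(0,I)$ are independent. Thus $S_0=S$ and $S_\infty=Z$. Define
$$\ell_r(y)=e^{f\cdot y-\kappa_r},\qquad\kappa_r=\kappa(Af)+\tfrac12|Bf|^2.$$
Then $\mathbb E\ell_r(S_r)=1$, and $\ell_0$ and $\ell_\infty$ are the likelihood ratios of the two families.

For $0<r<\infty$, the density $p_r$ of $S_r$ is smooth and positive. The Fokker–Planck equation reads
$$\partial_rp_r+\operatorname{div}(p_rv_r)=0,\qquad v_r(y)=-\Omega(y+\nabla\log p_r(y)),$$
and $\nabla\log p_r(y)=-B^{-1}\mathbb E[Z\mid S_r=y]$. Locally uniformly in $r$,
$$\mathbb E[e^{|Z|^2/2}\mid S_r=y]=\mathrm{const}/p_r(y)\le Ce^{C|y|^2}.$$
By Jensen's inequality, $v_r$ grows at most linearly. The equation $\dot Y_r=v_r(Y_r)$ therefore has a global flow on $(0,\infty)$, and this flow transports the densities $p_r$ into each other.

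Along the flow,
$$\frac d{dr}\ell_r(Y_r)=\ell_r(Y_r)\,(f\cdot v_r(Y_r)-\dot\kappa_r).$$
Let $\tilde{\mathbb E}$ denote expectation under the measure with density $\ell_r(S_r)$. Under this measure, $S\sim\nu_{Af}$, and $\tilde Z=Z-Bf$ is an independent standard normal vector. Conditional laws given $S_r$ are unchanged. Adjoin $\tau$ so that $(S,\tau)$ satisfies (A.1) and is independent of $\tilde Z$.

We have $S_r-B^{-1}Z=AS-A^2B^{-1}Z$ and $\dot\kappa_r=-h\cdot(\tilde{\mathbb E}S-Af)$. Hence
$$f\cdot v_r(S_r)-\dot\kappa_r=-\tilde{\mathbb E}\big[h\cdot(S-\tilde{\mathbb E}S)-AB^{-1}h\cdot\tilde Z\mid S_r\big].$$
By (A.1) and Gaussian integration by parts,
$$\tilde{\mathbb E}[h\cdot(S-\tilde{\mathbb E}S)\,\varphi(S_r)]=\tilde{\mathbb E}[A\tau\cdot\nabla\varphi(S_r)]=\tilde{\mathbb E}[(AB^{-1}\tau\cdot\tilde Z)\,\varphi(S_r)].$$
It follows that
$$f\cdot v_r(S_r)-\dot\kappa_r=-\tilde{\mathbb E}[AB^{-1}(\tau-h)\cdot\tilde Z\mid S_r].$$
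Since $AB^{-1}=(e^{2r\Omega}-I)^{-1/2}\le(2r\Omega)^{-1/2}$,
$$\mathbb E\Big|\frac d{dr}\ell_r(Y_r)\Big|\le r^{-1/2}\,\mathbb E|\Omega^{-1/2}(\tau-h)|.\tag{A.3}$$

The variable $\ell_r(S_r)$ is almost surely continuous in $(r,f)$ on the compact set $[0,\infty]\times F$, and it has mean one. By Scheffé's lemma it is uniformly continuous in $L_1$. Let $l$ be the least positive integer such that
$$\sup_{f\in F}\big(\mathbb E|\ell_{1/l}(S_{1/l})-\ell_0(S)|+\mathbb E|\ell_l(S_l)-\ell_\infty(Z)|\big)\le\eta.$$
Start the flow at $Y_{1/l}=S_{1/l}$ and run it until time $l$. Then draw $Z'$ from the conditional law of $Z$ given $S_l$, evaluated at $Y_l$. This is a coupling of $S\sim\nu$ and $Z'\sim\mathcal N(0,I)$ that does not depend on $f$.

By (A.3), $\mathbb E|\ell_0(S)-\ell_\infty(Z')|$ is at most (A.2). The conditional law of $Z'$ given $S$ and that of $S$ given $Z'$ are therefore the required kernels. Each step of the construction is measurable in $\nu$. □
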